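\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assume}{Assumption}
\newtheorem{constraint}{Constraint}
\newtheorem*{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\ths}{\theta^\star}
\newcommand{\hth}{\hat\theta}
\newcommand{\ti}{{t,i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\mathrm{Err}}

\title{Feature-wise Optimal Regret for Distributed Multi-Task Bandits with Context Distribution and Stage-wise Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
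We study the multi-task linear bandit model of Lin and Moothedath. Each of $M$ agents uses a subset of $d$ features, sees only a distribution over contexts, and must earn a fixed fraction of a baseline reward in every round. Their regret bound, $O(d\sqrt{MT}\log^2T)$, does not depend on how the subsets overlap. Let $m_j$ be the number of agents that use feature $j$. We give a safe distributed algorithm whose expected regret is $O(\sum_{j=1}^d\sqrt{m_jT\log T})$ plus a term polylogarithmic in $T$. The contexts may be chosen adaptively, and the baseline rewards may be unknown. The algorithm communicates $O(Md^3\log(dMT))$ numbers, compared with $O(M^{1.5}d^3)$. We prove that the regret is minimax optimal up to a universal constant, for polynomially large $T$, whenever the tasks have at least two features each and one feature in common. Without a common feature it is optimal up to a factor $\sqrt{\log T}$. The gain over both pooled and separate learning can be of order $\sqrt M$.
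\end{abstract}

\begin{IEEEkeywords}
Multi-task learning, distributed bandits, conservative exploration, minimax regret
\end{IEEEkeywords}

\section{Introduction}
A contextual bandit (CB) learner repeatedly receives side information, takes an action, and sees the reward of that action only. Lin and Moothedath \cite{LM} proposed a linear CB model that departs from this protocol in three respects. First, the context is hidden and only its distribution is revealed, as happens when decisions rest on a forecast. Second, every action must be nearly as good as that of a baseline policy. Third, $M$ agents solve related tasks: agent $i$ uses a set $I_i$ of $d_i$ features, and agents that use the same feature have the same coefficient on it. The main theorem of \cite{LM} states a regret of $O(d\sqrt{MT}\log^2T)$ over $T$ rounds, with communication cost $O(M^{1.5}d^3)$.

That bound charges every feature as if all $M$ tasks used it. Yet a recommender serving many product lines may have a few features that matter everywhere and many that matter to one or two lines. In such a system the bound can be worse than the $\widetilde O(\sum_id_i\sqrt T)$ regret of agents that never communicate.

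In this paper we determine how the optimal regret depends on the sets $I_1,\dots,I_M$. The answer is given by
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{j=1}^d\sqrt{m_j},\qquad m_j=|\{i:j\in I_i\}|.
\end{equation}
Since $\sum_jm_j=\sum_id_i$, we always have $\Lambda\le\sum_id_i$ and $\Lambda\le\sqrt{d\sum_id_i}\le d\sqrt M$.

\subsection{Our Contributions}
\begin{enumerate}
\item We propose a distributed algorithm that satisfies the stage-wise constraints with high probability and has expected regret $O(\Lambda\sqrt{T\log T})$, plus a term polylogarithmic in $T$ (Theorem~\ref{T:main}). We also give a high-probability bound. The algorithm never uses the baseline rewards, so the result improves both Theorem~3 (known baseline reward) and Theorem~4 (unknown baseline reward) of \cite{LM}.
\item The main tool is a nested family of estimators. For $k=1,3,7,\dots$, we estimate the $k$ most widely used coefficients after projecting out all other features under the agent's own action distribution. The expected cumulative squared error is of order $k\log T$, regardless of $d$, although the estimate is updated only of order $k\log T$ times (Lemma~\ref{L:est}). Lemma~\ref{L:design} combines these estimates into one action distribution.
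\item The communication cost is $O(d\sum_id_i^2\,\log(dMT))$, which is nearly linear in $M$.
\item We prove a lower bound for each individual family of index sets with all $d_i\ge2$ (Theorem~\ref{T:lower}). If the tasks have a common feature, such as an intercept, the minimax regret is $\Theta(\Lambda\sqrt{T\log T})$ for polynomially large $T$.
\end{enumerate}

\subsection{Related Work}
\noindent{\bf Multi-task bandit learning:} The regret and communication rates of \cite{LM} are those of DisLinUCB \cite{Wang}. Later work treats asynchronous agents \cite{HeFed}, stochastic contexts \cite{Amani} and sketched messages \cite{Yang}, but does not exploit the overlap of feature sets. Models with one global block and several local blocks of parameters are analyzed in \cite{LiWang,Das} under stochastic diversity conditions on the features. We allow any overlap and need no such condition.

For arbitrary contexts, the closest result we know is that of Foster, Gentile, Mohri and Zimmert \cite{FGMZ}, whose bound adapts to the average dimension of the action sets. It gives $\widetilde O(\sqrt{dT\sum_id_i})$ for a centralized, unconstrained learner that serves the agents one at a time. Our bound can be polynomially smaller, so to our knowledge it is new even in that setting.

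\noindent{\bf Constrained bandits:} Stage-wise baseline constraints were introduced in \cite{KB} and developed in \cite{MTA}. They have since been studied for networks that optimize one averaged parameter \cite{AML} and for tasks with a low-rank representation \cite{LM26}. Our conservative actions mix a candidate with the baseline as in \cite{KB,MTA}, with a weight set by the confidence width in the spirit of \cite{HTA}.

\noindent{\bf Techniques:} Choosing an action distribution by trading regret against squared estimation error is due to \cite{FR,FGMZ}. Removing a nuisance term through the learner's own randomization comes from action centering \cite{Green,KWS}; we apply it to a chain of nuisance subspaces. Our synchronization rule combines rare updates \cite{APS,Wang}, distributed counting \cite{CMY} and uncertainty weighting \cite{HeCor}. The tail bound uses an argument of Pinelis \cite{Pin}, and the lower bound adapts the staged construction of Li, Wang and Zhou \cite{LWZ}.

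\section{Stochastic Linear Contextual Bandits}
\noindent{\bf Stochastic linear CBs:} In each round a single learner picks a vector $a$ from a given subset of $\bR^d$ and observes $a^\top\ths$ plus noise. Regret is measured against the best vector of each round. Optimistic algorithms attain $O(d\sqrt T\log T)$ \cite{APS}, and $\Omega(d\sqrt{T\log T})$ is unavoidable for large, changing action sets \cite{LWZ}. Smaller rates are possible when there are few actions \cite{LWZ,Jin}. Like \cite{LM}, we seek bounds that hold for any number of actions.

\noindent{\bf Stochastic linear CBs with stage-wise constraints:} The learner is also given a baseline action, and each action must have mean reward at least $1-\alpha$ times that of the baseline. For a fixed safety margin, regret $\widetilde O(d\sqrt T)$ remains attainable if the learner may perturb the baseline slightly \cite{MTA}.

\section{Problem Formulation and Notation}
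\noindent{\bf Notations:} We write $[k]=\{1,\dots,k\}$ and $\|z\|_V=\sqrt{z^\top Vz}$, and $z_{\le k}$ denotes the first $k$ coordinates of $z$. The letter $C$ denotes universal constants. The $\sigma$-algebra $\F_t$ contains everything determined before the actions of round $t$ are drawn, and $\bE_t=\bE[\,\cdot\mid\F_t]$.

\noindent{\bf Problem Formulation:} Agent $i\in[M]$ has a feature map $\phi_i(x,c)\in\bR^d$. Its mean reward for action $x\in\mathcal A$ in context $c$ is $\phi_i(x,c)^\top\ths$, where $\ths$ is unknown.

\begin{constraint}[Task structure]\label{c1}
The map $\phi_i$ vanishes outside a nonempty set $I_i\subseteq[d]$ of $d_i$ coordinates, known to agent $i$. The features are numbered so that $m_1\ge\dots\ge m_d\ge1$.
\end{constraint}

The setting of \cite{LM} has $I_1=[d]$, which we allow but do not require. In round $t$ the environment reveals a context distribution $\mu_t$ and gives each agent a baseline action. Both may depend on the whole past. Agent $i$ forms the set
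\[
\Psi_\ti=\{\bE_{c\sim\mu_t}\phi_i(x,c):x\in\mathcal A\}.
\]
Let $b_\ti\in\Psi_\ti$ be the vector of its baseline action, and let $r_{b_t,i}=b_\ti^\top\ths$. The agent plays a vector $a_\ti$, which is either an element of $\Psi_\ti$ or a \emph{conservative vector} $(1-\rho)b_\ti+\rho a$ with $a\in\Psi_\ti$ and $0\le\rho\le\bar\rho$. The cap $\bar\rho\in(0,1]$ is given. (In \cite{LM} the perturbation $a$ is a random unit vector; we only use features of existing actions.) The agent then observes $y_\ti=a_\ti^\top\ths+\eta_\ti$, where $\eta_\ti$ includes both the reward noise and the effect of the hidden context.

\begin{constraint}[Performance]\label{c2}
For a given $\alpha\in(0,1]$ and all $t,i$, we require $a_\ti^\top\ths\ge(1-\alpha)r_{b_t,i}$.
\end{constraint}

With $a^\star_\ti\in\arg\max_{a\in\Psi_\ti}a^\top\ths$, the regret is
\[
\R_T=\sum_{t=1}^T\sum_{i=1}^M(a^\star_\ti-a_\ti)^\top\ths .
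\]
It has the same expectation as the regret evaluated at the realized contexts. The communication cost is the number of scalars exchanged between the agents and a server. We take $\mathcal A$ finite but of any size. An infinite $\Psi_\ti$ can be replaced by a finite $1/(MT)$-net containing $b_\ti$, which adds at most $1$ to the regret.

\begin{assume}\label{a1}
There is a known $\nu\ge1$ such that, for all $t$ and all $\lambda\in\bR^M$,
\[
\bE\big[e^{\sum_i\lambda_i\eta_\ti}\mid\F_t,a_{t,1},\dots,a_{t,M}\big]\le e^{\nu^2\|\lambda\|^2/2}.
\]
\end{assume}
\begin{assume}\label{a2}
We have $\|\ths\|\le1$, $\|\phi_i(x,c)\|\le1$ and $\phi_i(x,c)^\top\ths\in[0,1]$.
\end{assume}
\begin{assume}\label{a3}
There is a known $r_l>0$ with $r_{b_t,i}\ge r_l$ for all $t,i$.
\end{assume}

\begin{remark}
Two points of the formulation in \cite{LM} need care. First, Constraint~\ref{c2} concerns the reward averaged over $\mu_t$. In \cite{LM} the constraint is worded for the realized context, but the safety proof works with the average. Second, \cite{LM} treats the pooled noise as $\sqrt{1+\sigma^2}$-subGaussian. Assumption~\ref{a1} holds with this $\nu$ when the agents have independent draws from $\mu_t$ and independent $\sigma$-subGaussian reward noises. If all agents share one draw, it holds with $\nu^2=M+\sigma^2$. Appendix~\ref{app:toy} shows that neither point can be avoided: realized-context safety can force linear regret, and a shared draw can force regret $\Omega(M\sqrt T)$.
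\end{remark}

\section{Distributed Stage-wise Bandits with Nested Estimators}
\subsection{Proposed Algorithm}
We call the method \emph{nested orthogonalized regression with safety} (NORS); see Algorithm~\ref{alg}. Fix $\delta\in(0,1/2]$ and set
\[
L=\log(2dMT/\delta),\qquad\beta=4\nu\sqrt{dL},\qquad\epsilon=\bar\rho\,\alpha r_l .
\]
Split the features into $n=\lfloor\log_2d\rfloor+1$ blocks. For $\ell\in[n]$, let
\[
J_\ell=\{j\in[d]:2^{\ell-1}\le j<2^\ell\},\quad k_\ell=\max J_\ell,\quad M_\ell=\sum_{j\in J_\ell}m_j,\quad\gamma_\ell=\nu\sqrt{\frac{k_\ell L}{TM_\ell}},
\]
and put $k_0=d$. The server maintains estimators $0,\dots,n$. Estimator $\ell$ targets $\ths_{\le k_\ell}$ and has a state $(V_\ell,\hth_\ell)$ of dimension $k_\ell$, initially $(I,0)$. Estimator $0$ certifies safety. The others guide the choice among certified actions.

\begin{algorithm}[t]
\caption{NORS}\label{alg}
\begin{algorithmic}[1]
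\State Each agent sends $I_i$. The server returns the numbering of the features and $\gamma_1,\dots,\gamma_n$.
\For{$t=1,\dots,T$}
\For{each agent $i$, in parallel}
\State Compute the pruned set $\X_\ti$ and its largest width $\bar\omega_\ti$ by \eqref{eq:prune}.
\If{$\bar\omega_\ti>\alpha r_l/4$}
\State Play the conservative vector $a_\ti$ and contribute $(a_\ti a_\ti^\top,\,a_\ti y_\ti)$ to estimator $0$.
\Else
\State Compute a minimizer $p_\ti$ of \eqref{eq:G}, and play $a_\ti\sim p_\ti$ using private randomness.
\State Contribute \eqref{eq:contrib} to estimator $\ell$, for each $\ell\in[n]$.
\EndIf
\EndFor
\State Synchronize every estimator that has received at least $M$ ticks in its current epoch.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent{\bf Construction of the Pruned Action Set $\X_\ti$:} Define the width $\omega(a)=\beta\|a\|_{V_0^{-1}}$, and let
\begin{equation}\label{eq:prune}
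\X_\ti=\Big\{a\in\Psi_\ti:a^\top\hth_0+\omega(a)\ge\max_{a'\in\Psi_\ti}\big(a'^\top\hth_0-\omega(a')\big)\Big\},\qquad\bar\omega_\ti=\max_{a\in\X_\ti}\omega(a).
\end{equation}

\noindent{\bf Conservative Feature Vector:} If $\bar\omega_\ti>\alpha r_l/4$, take $\bar a\in\X_\ti$ of width $\bar\omega_\ti$, and set $\rho=\epsilon/(4\bar\omega_\ti)<\bar\rho$. The agent plays whichever of $b_\ti$ and $(1-\rho)b_\ti+\rho\bar a$ has the larger width.

\noindent{\bf Construction of the Action Distribution $p_\ti$:} View each coordinate $a\mapsto a_j$ as a function on $\X=\X_\ti$. Let $F_\ell$ be the span of the coordinates $j\ge2^\ell$, so that $F_0\supseteq\dots\supseteq F_n=\{0\}$. For a distribution $p$ with full support on $\X$, let $P_\ell$ be the orthogonal projection onto $F_\ell$ in $L^2(p)$. For $\ell\in[n]$, define $z_\ell:\X\to\bR^{k_\ell}$ by applying $I-P_\ell$ to each of the first $k_\ell$ coordinates, and set $S_\ell(p)=\bE_p[z_\ell z_\ell^\top]$. Thus $z_\ell$ is the residual of the widely used features after regression on the others, and $\tr S_\ell(p)\le1$. For $f_\theta(a)=a^\top\theta$ we have
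\begin{equation}\label{eq:orth}
(I-P_\ell)f_\theta=z_\ell^\top\theta_{\le k_\ell},\qquad\bE_p[z_\ell f_\theta]=S_\ell(p)\,\theta_{\le k_\ell}.
\end{equation}
The second identity holds because $z_\ell$ is orthogonal to $F_\ell$. It does not involve the remaining $d-k_\ell$ coefficients.

The agent minimizes
\begin{equation}\label{eq:G}
G(p)=\max_{a\in\X,\ \|\theta\|\le1}\Big\{f_\theta(a)-\bE_pf_\theta-\sum_{\ell=1}^n\frac{\|\hth_\ell-\theta_{\le k_\ell}\|^2_{S_\ell(p)}}{2\gamma_\ell}\Big\}
\end{equation}
over the distributions with $p(a)\ge1/(MT|\X|)$ for all $a$. On this compact set the projections $P_\ell$, and hence $G$, are continuous in $p$. The problem is convex, since $\|v\|^2_{S_\ell(p)}=\min_{h\in F_\ell}\bE_p(a_{\le k_\ell}^\top v-h(a))^2$ is concave in $p$. After playing, the agent contributes to estimator $\ell$ the pair
\begin{equation}\label{eq:contrib}
S=S_\ell(p_\ti),\qquad g=z_\ell(a_\ti)\,y_\ti\,\mathbf 1\{\|z_\ell(a_\ti)\|_{V_\ell^{-1}}\le1\}.
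\end{equation}

\noindent{\bf Synchronization:} Each estimator runs its own copy of the following rule. Let $(V,\hth)$ be its state. A contribution $(S,g)$ gets the weight
\[
w=\min\{1,\,1/(M\tr(V^{-1}S))\},
\]
with $w=1$ if $S=0$. Its \emph{load} is $w\tr(V^{-1}S)\le1/M$. Agent $i$ adds $wS$ and $wg$ to local buffers $W^i$ and $U^i$. It sends the server a one-symbol \emph{tick} whenever $\lfloor M\tr(V^{-1}W^i)\rfloor$ increases. At a synchronization, the server collects $W=\sum_iW^i$ and $U=\sum_iU^i$ and updates
\begin{equation}\label{eq:update}
(V,\hth)\leftarrow\big(V+W,\ (V+W)^{-1}(V\hth+U)\big).
\end{equation}
The buffers and the tick count are then reset, and a new \emph{epoch} begins. All vectors handled by agent $i$ vanish outside $I_i$. It therefore needs only the entries of $V^{-1}$ and $\hth$ indexed by $I_i$, and the server sends only these. Note that $S$ and $w$ are $\F_t$-measurable.

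\subsection{Theoretical Analysis on Safety Guarantees}
We first show that the widths are valid, and then that every action is safe.

\begin{lemma}\label{L:conf}
The event $\Ev$ that $\|\hth_0-\ths\|_{V_0}\le\beta$ in all rounds has probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $Z_t=\sum waa^\top$ and $\xi_t=\sum wa\eta$, summed over the contributions to estimator $0$ up to round $t$. By Assumption~\ref{a1} and $w\le1$, the process $\exp(v^\top\xi_t-\nu^2v^\top Z_tv)$ is a supermartingale for each $v$. Apply Proposition~\ref{P:mix} (Appendix~\ref{app:pre}) and Markov's inequality at the first time the following bound fails, or at $T$ if it never does. With probability at least $1-\delta$, for all $t$,
\[
\|\xi_t\|^2_{(I+Z_t)^{-1}}\le4\nu^2\big(\tfrac12\log\det(I+Z_t)+\log\tfrac1\delta\big).
\]
The right side is at most $6\nu^2dL$. If the latest synchronization was in round $t$, then $V_0=I+Z_t$ and $V_0(\hth_0-\ths)=\xi_t-\ths$. Hence $\|\hth_0-\ths\|_{V_0}\le\nu\sqrt{6dL}+1\le\beta$.
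\end{proof}

\begin{lemma}\label{L:safe}
On $\Ev$, we have $a^\star_\ti\in\X_\ti$ for all $t,i$, and Constraint~\ref{c2} holds.
\end{lemma}
\begin{proof}
On $\Ev$ we have $|a^\top(\hth_0-\ths)|\le\omega(a)$ for every $a$. This gives $a^\star_\ti\in\X_\ti$. By \eqref{eq:prune}, every $a\in\X_\ti$ then satisfies
\[
a^\top\ths\ge a^{\star\top}_\ti\ths-2\omega(a)-2\omega(a^\star_\ti)\ge r_{b_t,i}-4\bar\omega_\ti .
\]
If $\bar\omega_\ti\le\alpha r_l/4$, all of $\X_\ti$ is therefore safe. Otherwise the played vector has mean reward at least $r_{b_t,i}-4\rho\bar\omega_\ti=r_{b_t,i}-\epsilon\ge(1-\alpha)r_{b_t,i}$.
\end{proof}

\subsection{Regret Analysis}
We begin with the value of the program \eqref{eq:G}. Estimator $\ell$ covers all of the first $k_\ell$ features, but the agent pays the rate $\gamma_\ell$ only for its own features in the block $J_\ell$.

\begin{lemma}\label{L:design}
For any values of $\hth_1,\dots,\hth_n$,
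\[
G(p_\ti)\le\frac2{MT}+2\sum_{\ell=1}^n\gamma_\ell|I_i\cap J_\ell| .
\]
\end{lemma}
\begin{proof}
We exhibit a feasible $p$ that meets the bound. Given any distribution $q$ on $\X$, let $p$ be the mixture of $q$ and the uniform distribution, with weight $1/(MT)$ on the latter.

The operator $\Pi_\ell=P_{\ell-1}-P_\ell$ is an orthogonal projection in $L^2(p)$. Its rank is $\dim F_{\ell-1}-\dim F_\ell\le|I_i\cap J_\ell|$, because coordinates outside $I_i$ vanish on $\X$. Let $h_\ell$ be the sum of the squares of the functions in an orthonormal basis of its range. Equivalently, $h_\ell(a)=(\Pi_\ell\mathbf 1_a)(a)/p(a)$. Then $\bE_ph_\ell\le|I_i\cap J_\ell|$, and the Cauchy--Schwarz inequality gives $|(\Pi_\ell\varphi)(a)|\le\sqrt{h_\ell(a)}\,\|\varphi\|_{L^2(p)}$ for every function $\varphi$. Define
\[
\hat f=\sum_\ell\Pi_\ell(z_\ell^\top\hth_\ell),\qquad h=\sum_\ell\gamma_\ell h_\ell .
\]
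Both functions depend continuously on $q$. The map that sends $q$ to the set of distributions supported on the maximizers of $\hat f+h$ therefore has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. Fix such a $q$.

Now take any $\theta$ with $\|\theta\|\le1$. Since $f_\theta\in F_0$ and $\Pi_\ell P_\ell=0$, identity \eqref{eq:orth} gives $f_\theta=\sum_\ell\Pi_\ell(z_\ell^\top\theta_{\le k_\ell})$. Put $E_\ell=\|\hth_\ell-\theta_{\le k_\ell}\|_{S_\ell(p)}$ and $E=\sum_\ell E_\ell^2/(4\gamma_\ell)$. For every $a\in\X$,
\[
|\hat f(a)-f_\theta(a)|\le\sum_\ell\sqrt{h_\ell(a)}\,E_\ell\le h(a)+E .
\]
Using this bound twice, with the fixed-point property in between, we get
\[
f_\theta(a)\le\hat f(a)+h(a)+E\le\bE_q[\hat f+h]+E\le\bE_qf_\theta+2\bE_qh+2E .
\]
Finally, $|f_\theta|\le1$ and $(1-\frac1{MT})\bE_qh\le\bE_ph$. Hence $f_\theta(a)-\bE_pf_\theta-2E\le\frac2{MT}+2\bE_ph$, which proves the lemma.
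\end{proof}

Let $N_T$ be the set of pairs $(t,i)$ in which the agent samples from $p_\ti$ and all $n$ of its contributions have weight $1$. Let $N_T^c$ be the set of all other pairs. For $\ell\in[n]$, define
\[
\Err_\ell=\sum w\,\|\hth_\ell-\ths_{\le k_\ell}\|_S^2,
\]
where the sum is over all contributions to estimator $\ell$, and $\hth_\ell$ is the estimate in force at the time.

\begin{theorem}\label{T:dec}
On $\Ev$, the regret of NORS satisfies
\[
\R_T\le\underbrace{2+\sum_{\ell=1}^n\Big(2\gamma_\ell TM_\ell+\frac{\Err_\ell}{2\gamma_\ell}\Big)}_{\text{Term 1}}+\underbrace{\sum_{(t,i)\in N_T}(\bE_ta_\ti-a_\ti)^\top\ths}_{\text{Term 2}}+\underbrace{|N_T^c|}_{\text{Term 3}} .
\]
\end{theorem}
\begin{proof}
Each pair in $N_T^c$ has regret at most $1$. For $(t,i)\in N_T$, Lemma~\ref{L:safe} lets us substitute $a=a^\star_\ti$ and $\theta=\ths$ in \eqref{eq:G}. This gives
\[
(a^\star_\ti-\bE_ta_\ti)^\top\ths\le G(p_\ti)+\sum_\ell\frac{\|\hth_\ell-\ths_{\le k_\ell}\|^2_{S_\ell(p_\ti)}}{2\gamma_\ell}.
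\]
Sum over $N_T$, and use Lemma~\ref{L:design} together with $\sum_i|I_i\cap J_\ell|=M_\ell$.
\end{proof}

Term~2 is a martingale. We next bound Term~3 by counting epochs.

\begin{lemma}\label{L:epoch}
For $0\le\ell\le n$, estimator $\ell$ has at most $B_\ell=\lceil3k_\ell L\rceil$ epochs, and the total load in each epoch is at most $3$. Moreover, $\sum_{\ell=0}^nB_\ell\le CdL$.
\end{lemma}
\begin{proof}
At the start of a round, fewer than $M$ ticks have been sent in the current epoch, and each agent has unreported load below $1/M$. The total load is thus below $2$, and the round adds at most $1$.

At a synchronization the load $\tr(V^{-1}W)$ is at least $1$, so $\det(V+W)\ge(1+\tr(V^{-1}W))\det V\ge2\det V$. Every contribution has $\tr S\le1$, so $\det V\le(1+MT)^{k_\ell}$. There are therefore at most $k_\ell\log_2(1+MT)+1\le B_\ell$ epochs. The last claim follows from $\sum_{\ell=0}^nk_\ell\le4d$.
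\end{proof}

\begin{theorem}\label{T:count}
In every run of NORS, $|N_T^c|\le CA$, where $A=MdL+\nu^2d^2L^2/\epsilon^2$.
\end{theorem}
\begin{proof}
A contribution with $w<1$ has load exactly $1/M$. By Lemma~\ref{L:epoch}, there are at most $3M\sum_\ell B_\ell\le CMdL$ of them.

In a conservative play, the triangle inequality gives
\[
\omega(b_\ti)+\omega\big((1-\rho)b_\ti+\rho\bar a\big)\ge\rho\,\omega(\bar a)=\epsilon/4 .
\]
So $\omega(a_\ti)\ge\epsilon/8$, and the load on estimator $0$ is at least $\min\{1/M,\epsilon^2/(64\beta^2)\}$. The number of conservative plays is thus at most $3B_0(M+64\beta^2/\epsilon^2)\le CA$.
\end{proof}

It remains to bound $\Err_\ell$. Fix $\ell\in[n]$, drop it from the notation, and write $\theta=\ths_{\le k_\ell}$. For the analysis, close the last epoch by applying \eqref{eq:update} after round $T$, and append empty epochs until there are exactly $B=B_\ell$.

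Let $(V_s,\hth_s)$ be the state during epoch $s$, and let $W_s,U_s$ be the totals of that epoch. The first round of the epoch is a stopping time, and we write $\G_s$ for its $\sigma$-algebra. We split $U_s$ into signal, noise and bias:
\[
U_s=W_s\theta+\xi_s+u_s,\qquad\xi_s=\sum w\,(g-\bE_tg),\qquad u_s=\sum w\,(\bE_tg-S\theta).
\]
The sums run over the contributions of epoch $s$.

\begin{lemma}\label{L:noise}
For every epoch $s$:
\begin{enumerate}
\item[(a)] $|v^\top u_s|\le\sqrt3\,\|v\|_{W_s}$ for all $v$;
\item[(b)] $\bE[\xi_s\mid\G_s]=0$ and $\bE[\exp(\|\xi_s\|_{V_s^{-1}}/(4\nu))\mid\G_s]\le e^5$.
\end{enumerate}
\end{lemma}
\begin{proof}
For one contribution, write $z=z_\ell(a_\ti)$ and $f=a_\ti^\top\ths\in[0,1]$, and let $\chi$ be the indicator in \eqref{eq:contrib}. The noise has conditional mean zero, so $\bE_tg=\bE_t[\chi zf]$.

(a) By \eqref{eq:orth}, $\bE_tg-S\theta=-\bE_t[(1-\chi)zf]$. Markov's inequality gives $\bE_t[1-\chi]\le\tr(V_s^{-1}S)$. Two applications of the Cauchy--Schwarz inequality and Lemma~\ref{L:epoch} yield
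\[
|v^\top u_s|\le\sum w\|v\|_S\sqrt{\tr(V_s^{-1}S)}\le\|v\|_{W_s}\sqrt{\tr(V_s^{-1}W_s)}\le\sqrt3\,\|v\|_{W_s}.
\]

(b) All expectations here are conditional on $\G_s$. The first claim follows from optional stopping. For the second, put $\zeta=w\chi V_s^{-1/2}z$. Then $\|\zeta\|\le1$, and $\sum\bE_t\|\zeta\|^2\le3$ by Lemma~\ref{L:epoch}. Define
\[
\xi=V_s^{-1/2}\xi_s=\sum\big(\zeta y-\bE_t[\zeta f]\big),\qquad Z=\sum\big(\zeta\zeta^\top+\bE_t[\zeta\zeta^\top]\big),\qquad H=\tr Z .
\]
We claim that $\bE\exp(v^\top\xi-\nu^2v^\top Zv)\le1$ for each $v$. Consider one round, and write $\lambda=v^\top\zeta$ for each contributing agent. Averaging over the noise by Assumption~\ref{a1} bounds the factor of this round by the product over agents of
\[
\exp\big(\lambda f-\tfrac12\nu^2\lambda^2\big)\exp\big(-\bE_t[\lambda f]-\nu^2\bE_t[\lambda^2]\big).
\]
These terms are independent given $\F_t$. Each has mean at most $1$, by the inequality $e^{x-x^2/2}\le1+x+x^2/2$ at $x=\lambda f$, since $|f|\le1\le\nu$. Optional stopping proves the claim.

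Let $\Gamma$ be as in Proposition~\ref{P:mix}, so that $\bE e^\Gamma\le1$. Since $I+Z\preceq(1+H)I$ and $\log\det(I+Z)\le H$,
\[
\frac{\|\xi\|}{2\nu}\le\frac{\|\xi\|^2}{4\nu^2(1+H)}+\frac{1+H}4\le\Gamma+H+1 .
\]
The inequality $e^x\le1+2x$ on $[0,1]$ shows that $\exp(\sum\|\zeta\|^2-2\sum\bE_t\|\zeta\|^2)$ is a supermartingale. Hence $\bE e^H\le e^9$. By the Cauchy--Schwarz inequality, $\bE e^{\|\xi\|/(4\nu)}\le(\bE e^\Gamma\,\bE e^{H+1})^{1/2}\le e^5$.
\end{proof}

\begin{lemma}\label{L:est}
For each $\ell\in[n]$, we have $\bE\,\Err_\ell\le C\nu^2k_\ell L$. With probability at least $1-e^{-L}$, we have $\Err_\ell\le C\nu^2k_\ell L^2$.
\end{lemma}
\begin{proof}
Let $\Delta_s=\hth_s-\theta$, so that $\Err_\ell=\sum_{s\le B}\|\Delta_s\|^2_{W_s}$. By \eqref{eq:update}, $V_{s+1}\Delta_{s+1}=V_s\Delta_s+\xi_s+u_s$. Set
\[
\Delta=V_s^{1/2}\Delta_s,\qquad W=V_s^{-1/2}W_sV_s^{-1/2},\qquad x=V_s^{-1/2}(\xi_s+u_s).
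\]
Lemma~\ref{L:epoch} gives $W\preceq3I$, and hence $(I+W)^{-1}\preceq I-W/4$. Using $\|\Delta+x\|_W^2\ge\frac12\|\Delta\|_W^2-3\|x\|^2$, we obtain
\[
\|\Delta_{s+1}\|^2_{V_{s+1}}=\|\Delta+x\|^2_{(I+W)^{-1}}\le\|\Delta\|^2+2\Delta^\top x+\tfrac74\|x\|^2-\tfrac18\|\Delta\|_W^2 .
\]
By Lemma~\ref{L:noise}(a), $2\Delta_s^\top u_s\le\frac1{16}\|\Delta_s\|^2_{W_s}+48$ and $\|u_s\|_{V_s^{-1}}\le3$. Therefore
\[
\|\Delta_{s+1}\|^2_{V_{s+1}}+\tfrac1{16}\|\Delta_s\|^2_{W_s}\le\|\Delta_s\|^2_{V_s}+2\Delta_s^\top\xi_s+4\|\xi_s\|^2_{V_s^{-1}}+81 .
\]
Define
\[
\Phi_s=\|\Delta_s\|^2_{V_s}+\tfrac1{16}\sum_{s'<s}\|\Delta_{s'}\|^2_{W_{s'}},\qquad X_s=\Delta_s^\top\xi_s,\qquad Y_s=2\|\xi_s\|_{V_s^{-1}}+9 .
\]
Then $\Phi_1\le1$, $\Phi_{s+1}\le\Phi_s+2X_s+Y_s^2$ and $|X_s|\le\sqrt{\Phi_s}\,Y_s$. Lemma~\ref{L:noise}(b) gives $\bE[X_s\mid\G_s]=0$ and $\bE[e^{Y_s/(8\nu)}\mid\G_s]\le e^7$. Both claims follow from Proposition~\ref{P:cosh} with $K=8\nu$, because $\Err_\ell\le16\Phi_{B+1}$ and $1\le L\le B\le4k_\ell L$.
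\end{proof}

We now combine Theorems~\ref{T:dec} and~\ref{T:count} with Lemma~\ref{L:est}.

\begin{theorem}\label{T:main}
Let Assumptions~\ref{a1}--\ref{a3} hold. Recall that $\Lambda=\sum_j\sqrt{m_j}$, $L=\log(2dMT/\delta)$ and $A=MdL+\nu^2d^2L^2/(\bar\rho\alpha r_l)^2$. With probability at least $1-\delta$, NORS satisfies Constraint~\ref{c2} for all agents in all rounds. Its expected regret satisfies
\[
\bE\,\R_T\le C\big(\nu\Lambda\sqrt{TL}+A\big)+\delta MT .
\]
With probability at least $1-3\delta$, we have $\R_T\le C(\nu\Lambda\sqrt T\,L^{3/2}+A)$. In every run, the communication cost is at most $CdL\sum_id_i^2\le CMd^3L$.
\end{theorem}
\begin{proof}
Safety follows from Lemmas~\ref{L:conf} and~\ref{L:safe}.

We have $k_\ell\le2^\ell$ and $M_\ell\le2^{\ell-1}m_{2^{\ell-1}}$. The intervals $(2^{\ell-2},2^{\ell-1}]$ are disjoint. The $\ell$th one contains at least $2^{\ell-2}$ integers $j$, each with $m_j\ge m_{2^{\ell-1}}$. Hence
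\[
\sum_{\ell=1}^n\sqrt{k_\ell M_\ell}\le\sqrt2\sum_{\ell=1}^n2^{\ell-1}\sqrt{m_{2^{\ell-1}}}\le2\sqrt2\,\Lambda .
\]
By the choice of $\gamma_\ell$, both $\gamma_\ell TM_\ell$ and $\nu^2k_\ell L/\gamma_\ell$ equal $\nu\sqrt{TLk_\ell M_\ell}$. By Lemma~\ref{L:est}, Term~1 thus has expectation at most $C\nu\Lambda\sqrt{TL}$. It is at most $C\nu\Lambda\sqrt TL^{3/2}$ except with probability $ne^{-L}\le\delta$.

Term~2 has mean zero, and $\R_T$ minus Term~2 never exceeds $MT$. Using this bound off $\Ev$, and Theorems~\ref{T:dec} and~\ref{T:count} on $\Ev$, proves the bound in expectation. By the Azuma--Hoeffding inequality, Term~2 is at most $\sqrt{2MTL}$ except with probability $\delta$. Since $\Lambda\ge(\sum_jm_j)^{1/2}\ge\sqrt M$, a union bound proves the high-probability claim.

{\bf Communication:} Initialization costs $O(Md)$. An epoch uses fewer than $2M$ ticks and one exchange of $O(d_i^2)$ numbers with each agent $i$. By Lemma~\ref{L:epoch}, there are at most $CdL$ epochs in total.
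\end{proof}

\begin{remark}[Regret]
As in \cite{LM}, let $\nu$ and $\epsilon$ be constants, $T>M$ and $\delta=1/(M^2T)$. We may assume $d^2\le MT$, since otherwise the bound of \cite{LM} is trivial. Then $L=O(\log T)$ and $A=O(d\sqrt{MT}\log^2T)$, so Theorem~\ref{T:main} is never weaker in order. Even for identical tasks, the leading term of the expected regret is smaller by a factor $\log^{3/2}T$.

For a polynomial gain, let $\sqrt M$ features be common to all agents, and give each agent $i\ge2$ one more feature, shared only with agent $1$. Then $I_1=[d]$ and $\Lambda\le3M$. The coefficient of $\sqrt T$ is at least $M^{3/2}$ both in \cite{LM} and for separate learning. It is at least $M^{5/4}$ in the centralized bound of \cite{FGMZ}.
\end{remark}

\begin{remark}[Communication]
Our cost depends logarithmically on $T$, whereas $M^{1.5}d^3$ does not. Ours is no larger in order when $L\le\sqrt M$. When $L>\sqrt M$, each agent can instead run NORS alone, with confidence parameter $\delta/M$ and no communication. The leading term of the expected regret is then $\nu\sum_id_i\sqrt{TL}\le\nu\Lambda\sqrt{MTL}\le\nu\Lambda\sqrt TL^{3/2}$, which still improves on \cite{LM}.
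\end{remark}

\section{Lower Bound}
In this section we show that $\Lambda$ is the right quantity for each fixed family of index sets. The bound applies even to centralized algorithms that ignore Constraint~\ref{c2}. We assume $d_i\ge2$, because an agent with one feature can read the sign of its coefficient from the baseline and has nothing to learn.

\begin{theorem}\label{T:lower}
Fix index sets with all $d_i\ge2$, an integer $Q\ge1$, and $T\ge32^{Q+1}d^3$. For every algorithm, there is an instance with these index sets on which
\[
\bE\,\R_T\ge\Lambda\sqrt{QT}/68 .
\]
The instance satisfies Assumption~\ref{a2} and has independent $N(0,1)$ noise. Its context distributions are point masses fixed in advance. Its baseline rewards are at least $4^{-Q}/(6d^{3/2})$, and they equal $1/4$ if $m_1=M$.
\end{theorem}
\begin{proof}
\emph{Step 1: reference features.} Given $O\subseteq[d]$, call agent $i$ active if $I_i\cap O\ne\emptyset$. Let $m_j'$ be the number of active agents that use feature $j$. We choose $O$ so that
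\begin{equation}\label{eq:O}
\sum_{j\notin O}m'_j/\sqrt{m_j}\ge\Lambda/4 .
\end{equation}
If $m_1=M$, take $O=\{1\}$. Then all agents are active, and $\sum_{j\ge2}m_j\ge M$ gives $\sum_{j\ge2}\sqrt{m_j}\ge\sqrt{m_1}$, which implies \eqref{eq:O}. Otherwise, draw $O$ uniformly among the subsets of $[d]$. For $j\in I_i$, the probability that $j\notin O$ and $i$ is active is at least $1/4$. So \eqref{eq:O} holds on average, and thus for some $O$.

\emph{Step 2: the instances.} Divide time into $Q$ stages of length $\tau=\lfloor T/Q\rfloor\ge16^{Q+1}d^3$. Leftover rounds repeat the last context, and we ignore their regret. Put
\[
\Delta_j=\frac1{4\sqrt{m_j\tau}},\qquad h_s=\frac{4^{s-Q}}{4d},\qquad b=\frac1{2\sqrt{|O|}} .
\]
An instance is indexed by signs $v_{j,s}\in\{\pm1\}$ for $j\notin O$ and $s\in[Q]$. Let $\ths_j=b$ for $j\in O$. For $j\notin O$, let
\[
c_{j,s}=\frac1{4\sqrt d}+\sum_{s'<s}\frac{v_{j,s'}\Delta_j}{h_{s'}},\qquad\ths_j=c_{j,Q+1}.
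\]
Since $\Delta_j/h_s\le4^{-s}/(4\sqrt d)$, every $c_{j,s}$ lies in $[\frac1{6\sqrt d},\frac1{3\sqrt d}]$. In particular, $c_{j,s}\le b$ and $\|\ths\|\le1$.

The context in stage $s$ is $(s,(c_{j,s})_{j\notin O})$. The actions are $x\in\{-1,0,1\}^d$, and the baseline is $x=0$. Let $\mathbf e_j$ denote the standard basis vectors. For an inactive agent, every action has feature $h_1\mathbf e_j$ with $j=\min I_i$, and so has reward in $[4^{-Q}/(6d^{3/2}),1]$. For an active agent, fix $o\in I_i\cap O$ and give action $x$ the feature
\[
\tfrac12\mathbf e_o+h_s\sum_{j\in I_i\setminus O}x_j\Big(\mathbf e_j-\frac{c_{j,s}}b\,\mathbf e_o\Big).
\]
Its norm is at most $\frac12+2dh_s\le1$. Its mean reward is
\[
\frac b2+\sum_{j\in I_i\setminus O}x_j\Delta_j\sum_{s'=s}^Q4^{s-s'}v_{j,s'} .
\]
The inner sum has sign $v_{j,s}$ and absolute value in $[2/3,4/3]$. The reward lies in $[0,1]$, because $d/(3\sqrt\tau)\le b/2\le1/4$. The baseline reward is $b/2$, which agrees with the statement. Conservative vectors correspond to $x\in[-1,1]^d$. Thus any play of an active agent in stage $s$ has regret at least
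\begin{equation}\label{eq:inst}
\tfrac23\sum_{j\in I_i\setminus O}\Delta_j(1-x_jv_{j,s}).
\end{equation}

\emph{Step 3: the signs are hard to learn in time.} Flip one sign $v_{j,s}$. This leaves the contexts of stages $1,\dots,s$ unchanged and moves $\ths_j$ by $2\Delta_j/h_s$. In a stage $s'\le s$, the $j$th coordinate of a played vector is at most $h_{s'}$ in absolute value, and it is nonzero for at most $m_j$ agents. By the chain rule, the Kullback--Leibler divergence between the two laws of the first $s$ stages is at most
\[
m_j\tau\sum_{s'\le s}2\Delta_j^2\,16^{s'-s}\le2/15 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. For uniformly random signs, every play in stage $s$ therefore has $\bE[x_jv_{j,s}]\le1/2$. By \eqref{eq:inst}, \eqref{eq:O} and $\tau\ge T/(2Q)$, the average regret over the instances is at least
\[
\frac{Q\tau}3\sum_{j\notin O}m'_j\Delta_j\ge\frac{Q\sqrt\tau\,\Lambda}{48}\ge\frac{\Lambda\sqrt{QT}}{68}.\qedhere
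\]
\end{proof}

\begin{corollary}\label{C:minimax}
Fix index sets with all $d_i\ge2$, and let $\nu=1$ and $T\ge(16Md/\epsilon)^6$. Consider the minimax expected regret over algorithms that satisfy Constraint~\ref{c2} with probability at least $1-1/(MT)$. If $m_1=M$ and $r_l\le1/4$, it equals
\[
\Theta\Big(\sum_{j=1}^d\sqrt{m_jT\log T}\Big),
\]
with universal constants. For any $m_1$, if $r_l\le1/(24d^{3/2})$, it lies between $\Lambda\sqrt T/68$ and $C\Lambda\sqrt{T\log T}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{T:main} with $\delta=1/(MT)$. Then $L=O(\log T)$ and $A\le T^{1/6}L+T^{1/3}L^2=O(\sqrt T)$. For the first lower bound, apply Theorem~\ref{T:lower} with $Q=\lfloor\frac1{10}\log_2T\rfloor$. This is allowed because $32^Q\le\sqrt T$ and $32d^3\le\sqrt T$. For the second, take $Q=1$.
\end{proof}

\begin{remark}
When $O=\{1\}$ and $Q=1$, there are no inactive agents, and the offset $1/(4\sqrt d)$ can be dropped from the construction. Then $c_{j,1}=0$, and each $\phi_i$ is the restriction to $I_i$ of one common feature map. So the bound $\Omega(\Lambda\sqrt T)$ also holds for tasks of this special form, which is the form used in the examples of \cite{LM}.
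\end{remark}

\section{Conclusion}
We showed that, in the multi-task model of \cite{LM}, a feature used by $m_j$ agents adds $O(\sqrt{m_jT\log T})$ to the leading term of the regret. A safe distributed algorithm attains this under adaptive contexts, without knowing the baseline rewards, and with communication nearly linear in $M$. For tasks with a common feature, the rate is optimal up to a constant at polynomially large horizons. We do not claim that the additive term $A$ or the communication cost is optimal. Their best dependence on the index sets is a natural next question.

\appendices
\section{Toy Examples}\label{app:toy}
\noindent{\bf Safety at the realized context:} Let $M=d=1$, $\ths=1$ and $\alpha<1$. The baseline has feature $1/2$. A second action has feature $1$ with probability $3/4$ and feature $0$ otherwise, so it is optimal on average. A play that puts weight at most $\alpha$ on this action has regret at least $(1-\alpha)/4$. Any other play violates the realized constraint with probability $1/4$. The probability of making five such plays without a violation is at most $(3/4)^5<1/4$. An algorithm that is safe with probability $1/2$ therefore makes at most four of them with probability at least $1/4$. Its expected regret is at least $(1-\alpha)(T-4)/16$.

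\noindent{\bf A shared context draw:} Let $d=2$ and $\ths=(1/2,\pm\Delta)$, with no reward noise. The baseline has feature $(1/2,0)$, and a second action has feature $(1/2+c/4,1/2)$. All agents share one draw $c_t$ from the density $\cos^2(\pi c/2)$ on $[-1,1]$. Given the actions, every observation of round $t$ is a known function of the single number $c_t\pm4\Delta$. The square root of the density is Lipschitz, so the two laws of this number have squared Hellinger distance $O(\Delta^2)$. If $\Delta$ is a small multiple of $T^{-1/2}$, the two laws of the whole history are within total variation distance $1/2$. The gap between the actions is $\Delta/2$, so every algorithm has regret $\Omega(M\sqrt T)$ for one of the signs.

\section{Preliminaries}\label{app:pre}
\begin{prop}[Method of mixtures, cf.\ \cite{APS}]\label{P:mix}
Let $\xi$ be a random vector and $Z$ a random positive semidefinite matrix. Suppose that $\bE\exp(v^\top\xi-\nu^2v^\top Zv)\le1$ for every fixed $v$. Then $\bE e^\Gamma\le1$, where
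\[
\Gamma=\frac{\|\xi\|^2_{(I+Z)^{-1}}}{4\nu^2}-\frac12\log\det(I+Z).
\]
\end{prop}
\begin{proof}
Averaging $\exp(v^\top\xi-\nu^2v^\top Zv)$ over $v\sim N(0,I/(2\nu^2))$ gives $e^\Gamma$.
\end{proof}

The next proposition follows the argument of \cite{Pin} for martingales in smooth spaces.

\begin{prop}\label{P:cosh}
Let $\Phi_s\ge0$ be adapted to $(\G_s)$, with $\Phi_1\le1$ and $\Phi_{s+1}\le\Phi_s+2X_s+Y_s^2$. Suppose that $Y_s\ge0$, $|X_s|\le\sqrt{\Phi_s}\,Y_s$, $\bE[X_s\mid\G_s]=0$ and $\bE[e^{Y_s/K}\mid\G_s]\le e^7$ for some $K\ge1$. Then $\bE\Phi_{B+1}\le CK^2B$. For $1\le L\le B$, we also have $\Phi_{B+1}\le CK^2BL$ with probability at least $1-e^{-L}$.
\end{prop}
\begin{proof}
The first claim follows from $\bE Y_s^2\le2e^7K^2$.

For the second, let $\lambda=\sqrt{L/B}/K$, $a=\sqrt{\Phi_s}$ and $\vartheta=X_s/(aY_s)\in[-1,1]$, with $\vartheta=0$ if $aY_s=0$. The number $\Phi_s+2X_s+Y_s^2$ is the average of $(a\pm Y_s)^2$ with weights $(1\pm\vartheta)/2$. The function $x\mapsto\cosh(\lambda\sqrt x)$ is increasing and convex, so
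\begin{align*}
\cosh\big(\lambda\sqrt{\Phi_{s+1}}\big)&\le\cosh(\lambda a)\cosh(\lambda Y_s)+\vartheta\sinh(\lambda a)\sinh(\lambda Y_s)\\
&\le\cosh(\lambda a)\big(e^{\lambda Y_s}-\lambda Y_s\big)+\lambda\vartheta Y_s\sinh(\lambda a).
\end{align*}
The last term has conditional mean zero. Since $\lambda K\le1$, comparing power series gives $e^{\lambda Y}-\lambda Y\le1+(\lambda K)^2e^{Y/K}$ for $Y\ge0$. Iterating, we obtain
\[
\bE\cosh\big(\lambda\sqrt{\Phi_{B+1}}\big)\le\cosh(1)\,(1+e^7L/B)^B\le e^{CL}.
\]
By Markov's inequality, $\lambda\sqrt{\Phi_{B+1}}\le CL$ with probability at least $1-e^{-L}$.
\end{proof}

\end{document}
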